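# Guessing Items versus Guessing Dimensions in k-Submodular Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms for $k$-submodular knapsack maximization are usually strengthened by enumerating part of an optimal solution. Each enumerated element costs a factor $n$ for the item and a factor $k$ for its dimension. We ask what each factor buys. Suppose that an optimal solution has at most $r$ items, and allow $O(n^{p+1}k^{q+1})$ value queries, where $0\le p,q\le r-2$ are integers and the hidden constant may depend on $r$. We prove that the best approximation ratio valid for all $n$ and $k$ is

$$\min\Big\{1-\frac{1-p/r}{e},\ \frac{1+q/r}{2}\Big\}\pm O(r^{-1/2}).$$

This holds for arbitrary item costs and for non-negative functions, monotone or not. Thus the smallest possible exponents of $n$ and of $k$ are attained together, up to lower-order terms. In particular, for large $r$, guessing a $1-2/e\approx0.264$ fraction of the dimensions gives a ratio close to $1-1/e$ with a number of queries linear in $n$. For unit costs and monotone functions we determine the best ratio exactly, which extends a theorem of Nemhauser and Wolsey.

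## 1 Introduction

Consider a set $V$ of $n$ items and a set $[k]=\{1,\dots,k\}$ of dimensions. A *solution* is a set of item-dimension pairs $(a,d)$ in which no item occurs twice. For solutions $S$ and $S'$, let $S\sqcup S'$ be their union with every item that receives two different dimensions deleted. A function $f$ on solutions is *$k$-submodular* [8] if

$$f(S)+f(S')\ge f(S\sqcup S')+f(S\cap S')\qquad\text{for all }S,S'.$$

It is *monotone* if $S\subseteq S'$ implies $f(S)\le f(S')$. In *$k$-submodular knapsack maximization* (kSKM), every item has a cost $c(a)\ge0$, and we seek a solution of largest value whose cost is at most a budget $B$. The function is non-negative and is accessed through value queries.

Tang and Wang [15] asked how the ratio of a greedy algorithm for kSKM improves when more of the solution is enumerated. Their algorithm $\mathbf{Enu}_t+\mathbf{Greedy}_{t-1}$ tries all solutions of size $t$ and greedily extends all solutions of size $t-1$, using $O(n^{t+1}k^t)$ queries. They also traced an error in an earlier analysis to a phenomenon with no counterpart for $k=1$: greedy may find an item of the optimal solution and put it in the wrong dimension.

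So enumeration repairs two different mistakes. Guessing an item costs a factor $n$, and guessing a dimension costs a factor $k$. The usual enumeration buys the two in equal numbers. How many of each does a given ratio need, and can one be traded for the other?

**Our contributions.**

Let $r$ bound the size of an optimal solution, and define

$$\rho(\alpha,\beta)=\min\Big\{1-\frac{1-\alpha}{e},\ \frac{1+\beta}{2}\Big\}.$$

For $0\le p,q\le r-2$, we give a deterministic algorithm with ratio $\rho(p/r,q/r)-O(r^{-1/2})$ that makes $O(n^{p+1}k^{q+1})$ queries, with a constant depending on $r$ (Theorem 1). It allows arbitrary costs and non-monotone functions. No randomized algorithm with this query bound exceeds $\rho(p/r,q/r)+1/(er)$, even for unit costs and monotone functions (Theorem 2).

Since $\rho$ is a minimum of two separate terms, there is asymptotically no trade between the exponents. A ratio $\tau\in(\frac12,1)$ needs about $(2\tau-1)r$ dimension guesses, and it needs item guesses only from $1-1/e$ onwards. For a fixed $\tau\in(\frac12,1-\frac1e)$, any fixed $\eta>0$ and large $r$, the query complexity is $k^{(2\tau-1\pm\eta)r}$ up to factors $2^{O(r)}$ and $n$ (Corollary 1).

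For unit costs, budget $r$ and monotone functions, we remove the error terms (Theorem 3). The best ratio is exactly $\min\{I_r(p),D_r(q)\}$, where

$$I_r(p)=1-\frac{r-p}{r}\Big(1-\frac1{r-p}\Big)^{r-p},\qquad D_r(q)=\frac{r+q}{2r}.$$

For example, with $r=100$, the ratio $0.63$ is attained with $O(nk^{27})$ queries. By Theorem 2, $\mathbf{Enu}_t+\mathbf{Greedy}_{t-1}$ cannot guarantee this ratio unless $t\ge27$, and it then enumerates $\Omega(n^{27}k^{27})$ solutions.

The lower bounds adapt known constructions, and the main work is to meet both with one algorithm. A search for an optimal item either finds a substitute, which costs no more and gains about as much, or exposes the item itself without paying a factor $n$. We guess dimensions for a fraction $\theta$ of the exposed items and place the others greedily. Continuous greedy on the substitutes runs for time $\ln\frac1{1-\theta}$ before this placement and for time $\ln2$ after it. The second period exactly cancels the loss from wrong dimensions, and the two periods fit in the budget when $\theta\le1-2/e$.

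**Organization.** Section 2 fixes notation, and Section 3 gives a lemma on choosing dimensions. Section 4 analyzes the algorithm for arbitrary costs. Section 5 proves the lower bounds. Section 6 derives the optimal exponents and the exact ratio for unit costs. Section 7 discusses limitations.

**Related work.**

For monotone functions, greedy has ratio $\frac12$ without constraints [18] and under a size constraint [12]. The study of kSKM began with Tang, Wang and Chan [16]. For the monotone problem, Tang and Wang [15] proved the ratio $0.328$, Xiao *et al.* [19] proved $\frac12(1-e^{-2})$, and a multilinear extension gives $\frac12-\epsilon$ [7]. Wang [17] reached $\frac12$ with one guess and $O(n^3k^2)$ queries. Chen *et al.* [4] obtained $\frac12$ for non-monotone functions with a randomized algorithm, and multiple knapsacks are treated in [5].

Iwata, Tanigawa and Yoshida [9] showed that exceeding $\frac{k+1}{2k}$ by a constant takes exponentially many queries, and Chen [3] lowered this threshold to $\frac{k}{2k-1}$. Hence $\frac12$ is the best ratio that polynomially many queries can guarantee for all $k$. In the monotone case one can go further by enumerating $q$ pairs before running the algorithm of [17]. This gives $\frac{r+q}{2r}$ with $O(n^{q+3}k^{q+2})$ queries. Up to our error term, we reduce this exponent of $n$ to $1$ for all $q\le(1-2/e)r$.

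The closest result is due to Nemhauser and Wolsey [11]. For monotone submodular functions under a size constraint, they proved that $I_r(p)$ is the best ratio with $O(n^{p+1})$ queries. Also for $k=1$, Rubinstein and Zhao [13] and Nematollahi, Vladu and Zhao [10] used time exponential in $r$ to handle non-monotone functions. The latter obtain $1-1/e-\epsilon$ under a matroid constraint. We borrow several standard tools: continuous greedy [2], guessing optimal elements in greedy order [14], and replacing an item by a cheapest one of similar value (see, e.g., [6]).

## 2 Preliminaries

Write $U(S)$ for the set of items in a solution $S$, and $x^+=\max\{x,0\}$. For a pair $o=(a,d)$ with $a\notin U(S)$, the marginal gain is $\Delta_o(S)=\Delta_{a,d}(S)=f(S\cup\{o\})-f(S)$.

**Lemma 1** ([18]). *A function is $k$-submodular if and only if, for all $S\subseteq S'$ and $a\notin U(S')$, it satisfies*

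- *orthant submodularity: $\Delta_{a,d}(S)\ge\Delta_{a,d}(S')$ for all $d$;*
- *pairwise monotonicity: $\Delta_{a,d}(S')+\Delta_{a,d'}(S')\ge0$ for all $d\ne d'$.*

Adding pairs one at a time gives

$$f(S')-f(S)\le\sum_{o\in S'\setminus S}\Delta_o(S)\qquad\text{for }S\subseteq S'.\tag{2.1}$$

Algorithms receive the integer $r\ge1$. A solution is *admissible* if it has cost at most $B$ and size at most $r$. Let $OPT$ be a best admissible solution, and put $P=f(OPT)$. We assume $P>0$ and measure ratios against $P$. This is the usual ratio whenever some optimal solution of the kSKM instance has at most $r$ items.

**Lemma 2.** *The function $f$ is monotone on the subsets of $OPT$. For each $p\le r$, some $Y_0\subseteq OPT$ of size $\min\{p,|OPT|\}$ has $f(Y_0)\ge\frac prP$.*

*Proof.* For $o\in OPT$ and $S\subseteq OPT\setminus\{o\}$, we have $\Delta_o(S)\ge\Delta_o(OPT\setminus\{o\})\ge0$ by optimality. Order $OPT$ by repeatedly taking the pair of largest marginal gain. The gains are non-negative and non-increasing, and $f(\varnothing)\ge0$, so the prefix of the stated size works. □

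A *pool* is a solution $Z$ with a probability $\delta(z)$ attached to each pair. Let $\widetilde Z$ contain each $z\in Z$ independently with probability $\delta(z)$. For solutions $S$ on $V\setminus U(Z)$, put

$$F_Z(S)=\mathbb E\,f(S\cup\widetilde Z).$$

This function is non-negative and $k$-submodular, and $2^{|Z|}$ queries evaluate it exactly. We denote its marginal gains by $\Delta^Z$. Adding a pair $z$ to the pool changes $F_Z(S)$ by $\delta(z)\Delta^Z_z(S)$ and does not increase any marginal gain.

**Lemma 3** ([1], Lemma 2.2). *Let $g$ be a non-negative submodular set function. If a random set $A$ contains each element with probability at most $\delta$, then $\mathbb E\,g(A)\ge(1-\delta)g(\varnothing)$.*

When an algorithm *guesses*, it tries every option. A complete sequence of guesses is a *branch*, and the output is the best solution found over all branches. Ties are broken by a fixed rule.

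## 3 A useful lemma

For monotone functions, moving an optimal item to its greedy dimension loses no more than greedy gains. This is the inequality behind [18] and Lemma 3 of [15]. Pairwise monotonicity, which is exploited in a similar way in [9], extends it to non-monotone functions if we may choose between two dimensions.

The *two best dimensions* of $a$ at $S$ are those with the two largest values of $\Delta_{a,d}(S)$. For $k=1$ this means the only dimension.

**Lemma 4.** *Let $S\subseteq W$, $a\notin U(W)$ and $\Delta_{a,d^*}(S)\ge0$. One of the two best dimensions $d$ of $a$ at $S$ satisfies*

$$\Delta_{a,d}(S)\ge\Delta_{a,d^*}(S)\qquad\text{and}\qquad\Delta_{a,d^*}(W)-\Delta_{a,d}(W)\le\Delta_{a,d}(S).$$

*Proof.* If $d^*$ is one of the two, take $d=d^*$. Otherwise both satisfy the first inequality, and by pairwise monotonicity one of them has $\Delta_{a,d}(W)\ge0$. For this $d$,

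$$\Delta_{a,d^*}(W)-\Delta_{a,d}(W)\le\Delta_{a,d^*}(W)\le\Delta_{a,d^*}(S)\le\Delta_{a,d}(S).\qquad\square$$

## 4 Algorithm and Approximation Analysis

Fix integers $0\le p,q<r$ and $T\ge4$, and put $\epsilon=1/T$. Since $\rho(\alpha,\beta)=\rho(\beta,\beta)$ for $\alpha\ge\beta$, we replace $p$ by $\min\{p,q\}$. Define

$$\theta=\min\Big\{\frac{(q-p-T)^+}{r-p},\ 1-\frac2e-\epsilon\Big\},\qquad\delta_1=(1-\theta)^{-1/T}-1,\qquad\delta_2=2^{1/T}-1.$$

The number $u=\ln\frac2{1-\theta}$ satisfies $u\le1-\ln(1+e\epsilon/2)\le1-\epsilon$, because $\epsilon\le\frac14$. Therefore

$$\delta_1+\delta_2\le e^{u\epsilon}-1\le u\epsilon+u^2\epsilon^2\le\epsilon.\tag{4.1}$$

Algorithm 1 keeps a solution $Y$ whose dimensions have been guessed, and a set $K$ of exposed items whose dimensions have not. Let $M$ be the largest value of an admissible solution of size at most one. A branch is abandoned if it asks for more items than a list contains, or if $|Y|+|K|+|X|$ exceeds $r$.

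**Algorithm 1** (arbitrary costs)

```
 1: guess μ = 2^i · εM/r for an integer 0 ≤ i ≤ log₂ r
 2: guess a solution Y with |Y| ≤ p;  K ← ∅
 3: repeat T times                                        (a trial)
 4:     S ← Y,  Z ← ∅,  X ← ∅
 5:     run Round(δ₁) T times
 6:     for each a ∈ K, guess whether to skip a or to add it to S
            in one of its two best dimensions at S for F_Z
 7:     run Round(δ₂) T times
 8:     record the best admissible subset of S ∪ Z
 9:     guess ⌈θ|X|⌉ items of X and a dimension for each;
            add these pairs to Y, and the other items of X to K
10: return the best recorded solution

Round(δ):
11: guess integers 2rT ≥ ℓ_1 ≥ ... ≥ ℓ_r ≥ 0
12: for i = 1, ..., r                                     (a probe)
13:     list by non-decreasing cost the items a ∉ U(Y) ∪ K ∪ X ∪ U(Z)
            with max_d Δ^Z_{a,d}(S) ≥ ℓ_i · μ
14:     guess j ≥ 0, and add the first j listed items to X
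15:     guess whether to add the next listed item to the pool Z,
            in its best dimension and with attached probability δ
```

**Theorem 1.** *For non-negative $k$-submodular functions and arbitrary costs, Algorithm 1 makes $2^{O(rT^3)}n^{p+1}k^{q+1}$ queries and returns an admissible solution of value at least*

$$\Big(\rho\big(\tfrac pr,\tfrac qr\big)-\frac4T-\frac T{2r}\Big)P.$$

*For $T=\max\{4,\lceil\sqrt r\rceil\}$, the error term is $O(r^{-1/2})$.*

To prove the ratio we follow one branch, choosing each guess from $OPT$ and the current state. Since $M\le P\le rM$, Line 1 can choose $\mu$ with $\frac{\epsilon P}{2r}<\mu\le\frac{\epsilon P}r$. Line 2 chooses the set $Y_0$ of Lemma 2. At the start of every trial we will have a partition

$$OPT=Y\cup K^*\cup H,\qquad U(K^*)=K.$$

We call the pairs in $H$ *hidden*. The remaining guesses are specified in three steps.

- **Step 1.** Section 4.1 chooses the probes. In some trial little value is exposed, and its rounds behave like steps of continuous greedy.
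- **Step 2.** Section 4.2 chooses the pairs in Line 9, so that their gains pay for the items left in $K$.
- **Step 3.** Section 4.3 chooses the dimensions in Line 6 and combines the estimates.

### 4.1 Finding substitutes

Before each probe, consider the pairs of $H$ that have not been handled in this round and whose items are not in $X$. Let $o=(a,d)$ be one with the largest $\Delta^Z_o(S)$. If there is none, or if this gain is less than $\mu$, the remaining probes of the round use level $0$ and do nothing.

Otherwise the probe *handles* $o$, using the level $\ell_i=\lfloor\Delta^Z_o(S)/\mu\rfloor$. The item $a$ is on the list, and there are two cases.

- If an item outside $U(OPT)$ precedes $a$, add the first such item to $Z$, and add all earlier items to $X$. The new pair of $Z$ is a *substitute* for $o$. It costs at most $c(a)$.
- Otherwise add all items up to and including $a$ to $X$, and add nothing to $Z$.

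The levels are non-increasing because marginal gains do not increase as $Z$ grows. They are at most $P/\mu<2rT$, since $\Delta_o^Z(S)\le f(\{o\})\le P$. Also $X\subseteq U(H)$ and $U(Z)\cap U(OPT)=\varnothing$ throughout. Thus the guesses are legal and the branch is not abandoned.

Let $H'$ consist of the pairs of $H$ whose items are not in $X$ at the end of the trial. It is the hidden set of the next trial. Call the trial *good* if $f(H)-f(H')\le\epsilon P$. Over the $T$ trials these differences telescope to at most $P$, so a good trial exists.

**Lemma 5.** *If a round with parameter $\delta$ in a good trial changes the pool from $Z$ to $Z'$, then*

$$F_{Z'}(S)-F_Z(S)\ge\delta\big(F_{Z'}(S\cup H)-F_{Z'}(S)-2\epsilon P\big).$$

*Proof.* No probe decreases the value of $S$ with the current pool. If $o\in H'$ is handled, it receives a substitute, since its item never enters $X$. That probe gains at least $\delta\ell_i\mu\ge\delta(\Delta^{Z'}_o(S)-\mu)$. If $o\in H'$ is not handled, then $\Delta^{Z'}_o(S)-\mu<0$. By (2.1) and $r\mu\le\epsilon P$,

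$$F_{Z'}(S)-F_Z(S)\ge\delta\sum_{o\in H'}\big(\Delta_o^{Z'}(S)-\mu\big)\ge\delta\big(F_{Z'}(S\cup H')-F_{Z'}(S)-\epsilon P\big).$$

Orthant submodularity gives $F_{Z'}(S\cup H)-F_{Z'}(S\cup H')\le f(H)-f(H')\le\epsilon P$, which completes the proof. □

Suppose that $F_{Z'}(S\cup H)-2\epsilon P\ge A$ at the end of each of the $T$ rounds in Line 5, or in Line 7, of a good trial. Lemma 5 then gives $(1+\delta)(A-F_{Z'}(S))\le A-F_Z(S)$ in each round. Hence these rounds take $F_Z(S)$ from an initial value $v$ to at least

$$A-(1+\delta)^{-T}(A-v).\tag{4.2}$$

The next lemma turns the pool into a solution.

**Lemma 6.** *In every trial, Line 8 records a solution of value at least $F_Z(S)$.*

*Proof.* Let $Z_o$ be the set of substitutes for $o\in H$. Each round adds at most one, so by (4.1) their probabilities sum to at most $T(\delta_1+\delta_2)\le1$. For any solution $W$ on the other items, (2.1) gives

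$$\mathbb E\,f(W\cup\widetilde Z_o)\le f(W)+\sum_{z\in Z_o}\delta(z)\Delta_z(W).$$

The right side is the expected value when we pick at most one pair of $Z_o$, taking $z$ with probability $\delta(z)$. Making this replacement for each $o$ in turn does not lower the expectation. Every resulting solution consists of $S$, whose items lie in $U(Y)\cup K$, and at most one substitute for each hidden pair. Its cost and size are at most those of $OPT$. □

### 4.2 Spending the dimension guesses

In Line 9, let $X^*$ be the pairs of $OPT$ on the items of $X$. Move $j=\lceil\theta|X|\rceil$ of them to $Y$, each time taking the one of largest marginal gain with respect to the current $Y$. The others join $K^*$. This maintains the partition of $OPT$.

**Lemma 7.** *At the start of every trial, $\omega=\sum_{o\in K^*}\Delta_o(Y)$ satisfies*

$$\theta\omega\le(1-\theta)\big(f(Y)-f(Y_0)\big).$$

*Proof.* Both sides are initially zero. Consider one execution of Line 9. If $j=0$, then $\theta=0$ or $X=\varnothing$, and neither side changes.

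Otherwise let $\gamma\ge0$ be the increase in $f(Y)$. By the greedy order, each of the $|X|-j$ new pairs of $K^*$ has marginal gain at most $\gamma/j$ with respect to the new $Y$. The old terms of $\omega$ do not increase. Since $\theta|X|\le j$, the left side grows by at most $\theta(|X|-j)\gamma/j\le(1-\theta)\gamma$. □

### 4.3 Cancelling the loss from wrong dimensions

Let $Z_1$ be the pool after Line 5. During Line 6, consider the solution formed by $S$, the unprocessed pairs of $K^*$, and $H$. It starts as $OPT$ and ends as $S\cup H$.

To process $(a,d^*)\in K^*$, let $W$ be this solution without $(a,d^*)$. If $\Delta^{Z_1}_{a,d^*}(S)<0$, skip $a$. Then $\Delta^{Z_1}_{a,d^*}(W)<0$, so deleting the pair loses nothing. Otherwise use the dimension that Lemma 4 gives for $F_{Z_1}$. In both cases the gain of $S$ is non-negative and is at least the loss. So after Line 6, the total gain $G=F_{Z_1}(S)-F_{Z_1}(Y)\ge0$ satisfies

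$$F_{Z_1}(S\cup H)\ge F_{Z_1}(OPT)-G.\tag{4.3}$$

The branch is now fully specified.

**Lemma 8.** *A good trial records a solution of value at least $\big(1-\frac12(1-\theta)(1-\frac pr)-3\epsilon\big)P$.*

*Proof.* Put $P'=(1-3\epsilon)P$. In Line 5 we have $S=Y$. For every pool $Z'$ arising there, orthant submodularity and Lemma 3 give

$$F_{Z'}(Y\cup H)\ge F_{Z'}(OPT)-\omega\ge(1-\delta_1)P-\omega.$$

Apply (4.2) with $A=P'-\omega$ and $(1+\delta_1)^{-T}=1-\theta$, and then use Lemma 7:

$$F_{Z_1}(Y)\ge\theta(P'-\omega)+(1-\theta)f(Y)\ge\theta P'+(1-\theta)f(Y_0).\tag{4.4}$$

For a pool $Z'$ arising in Line 7, apply Lemma 3 to the function $J\mapsto F_{Z_1}(S\cup H\cup J)$ on subsets of $Z'\setminus Z_1$. With (4.3) and (4.1), this gives

$$F_{Z'}(S\cup H)\ge(1-\delta_2)\big((1-\delta_1)P-G\big)\ge(1-\epsilon)P-G.$$

Now apply (4.2) with $A=P'-G$, $v=F_{Z_1}(Y)+G$ and $(1+\delta_2)^{-T}=\frac12$. The two occurrences of $G$ cancel, and the final pool satisfies

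$$F_Z(S)\ge\frac{P'+F_{Z_1}(Y)}2\ge\frac{1+\theta}2P'+\frac{1-\theta}2f(Y_0).$$

Lemmas 2 and 6 finish the proof. □

*Proof of Theorem 1.* If $\theta$ equals the first term in its definition, then

$$1-\tfrac12(1-\theta)\big(1-\tfrac pr\big)=\frac{r+p+\theta(r-p)}{2r}\ge\frac{r+q-T}{2r}.$$

If it equals the second, the same expression is at least $1-\frac{1-p/r}e-\frac\epsilon2$. In both cases Lemma 8 gives the claimed ratio.

We now count the queries. Lines 2 and 9 guess at most $p$ dimensions if $\theta=0$, and at most $p+\theta(r-p)+T\le q$ dimensions otherwise. These guesses contribute a factor of at most $k^q$. The items in Line 2 contribute at most $(n+1)^p$.

In one round there are $\binom{2rT+r}r$ choices of levels. There are at most $\binom{2r}r$ choices in Line 14, since the numbers $j$ sum to at most $r$, and $2^r$ choices in Line 15. A branch has $2T^2$ rounds, and the remaining guesses contribute $2^{O(rT)}$. So there are $2^{O(rT^3)}n^pk^q$ branches. Pools have at most $2rT$ pairs, so each branch makes $2^{O(rT)}nk$ queries. □

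## 5 Lower Bounds

Both bounds hide a random solution. Part (a) uses a planted assignment, as in [9]. Part (b) is a version of the bound of [11]; we prove it to cover randomized algorithms and to make the dependence on $r$ and $k$ explicit.

**Theorem 2.** *Let $n\ge r$, $0\le p,q\le r-2$ and $0<\delta<1$. Suppose that a randomized algorithm makes at most $Q$ queries and has expected ratio at least $\tau$ on all monotone instances with $n$ items, $k$ dimensions, unit costs and budget $r$. Then*

$$\text{(a)}\quad\tau\le D_r(q)+\frac{(Q+1)2^r}{k^{q+2}},\qquad\qquad\text{(b)}\quad\tau\le\frac{I_r(p)}{1-\delta}+(Q+1)2^r\Big(\frac{r\ln(e/\delta)}{nk}\Big)^{p+2}.$$

*Proof.* Let $j=q$ in (a) and $j=p$ in (b), and put $m=r-j\ge2$. For a hidden solution $O$ of size $r$ and any solution $S$, write

$$t=|S|,\qquad y=|S\cap O|,\qquad w=(t-j)^+-(y-j)^+.$$

Since $y\le t$, adding a pair to $S$ never decreases $w$.

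(a) Take $n=r$; any further items are ignored by the function. Let $O$ give each item an independent uniform dimension, and define

$$f_O(S)=t-\frac1{m-1}\left[\binom{(t-q)^+}2-\binom{(y-q)^+}2\right].$$

The marginal gain is $1-\frac w{m-1}$ for a pair in $O$, and $1-\frac{(t-q)^+}{m-1}$ for any other pair. Both are non-increasing in $S$. Both are non-negative, because $t\le r-1$ when a pair can be added. By Lemma 1, $f_O$ is monotone and $k$-submodular. Its optimal value is $f_O(O)=r$.

Let $f_0$ be given by the same formula with $y=0$. It is also a monotone $k$-submodular function, and its maximum is $r-\frac m2=rD_r(q)$. We have $f_O(S)=f_0(S)$ unless $y\ge q+2$. For a fixed $S$, this event has probability at most $\binom r{q+2}k^{-(q+2)}$.

Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output are at most $Q+1$ solutions that do not depend on $O$. If $f_O$ agrees with $f_0$ on all of them, the run on $f_O$ is identical and has ratio at most $D_r(q)$. A union bound proves (a).

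(b) Let $O$ be a uniformly random solution of size $r$. Put $\lambda=1-1/m$ and

$$g_O(S)=\min\{t,p\}+m-\big(m-(y-p)^+\big)\lambda^w.$$

The marginal gain is $\lambda^w$ for a pair in $O$, and $\frac1m(m-(y-p)^+)\lambda^w$ for any other pair. These are non-negative and non-increasing in $S$. Truncation preserves monotonicity and orthant submodularity, so $f_O=\min\{g_O,(1-\delta)r\}$ is monotone and $k$-submodular. Since $g_O(O)=r$, its optimal value is $(1-\delta)r$.

Define $g_0$ and $f_0$ by setting $y=0$. We have $m-i\le m\lambda^i$ for integers $i\ge0$, with equality for $i=0,1$. Thus $g_O\ge g_0$, with equality when $y\le p+1$.

If $t\ge r\ln(e/\delta)$, then $g_0(S)=r-m\lambda^{t-p}\ge(1-\delta)r$, so $f_O(S)=f_0(S)$. For smaller $t$, the probability of $y\ge p+2$ is at most $\binom r{p+2}(t/nk)^{p+2}$. Finally, every feasible $S$ has $f_0(S)\le r-m\lambda^m=rI_r(p)$. The union bound used in (a) now proves (b). □

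Suppose $Q=O(n^{p+1}k^{q+1})$ for a fixed $r$. In (a), take $n=r$ and let $k\to\infty$. In (b), fix $k$, let $n\to\infty$, and then let $\delta\to0$. This gives

$$\tau\le\min\{I_r(p),D_r(q)\}\le\rho\big(\tfrac pr,\tfrac qr\big)+\frac1{er},\tag{5.1}$$

where the second inequality uses $m(1-1/m)^m\ge(m-1)/e$. Together with Theorem 1, this proves the formula in the abstract.

## 6 Extensions

**The cost of a fixed ratio.** For a constant $T$, the factor depending on $r$ in Theorem 1 is singly exponential. This lets us compare the bounds when $r$ also grows.

**Corollary 1.** *Fix $\tau\in(\frac12,1)$ and $\eta>0$, and put $\alpha=(1-e(1-\tau))^+$ and $\beta=2\tau-1$. There are constants $C$ and $r_0$ such that the following hold for all $n\ge r\ge r_0$ and all $k$.*

1. *The ratio $\tau$ is attained with at most $C^rn^{(\alpha+\eta)r}k^{(\beta+\eta)r}$ queries. If $\tau<1-1/e$, then $C^r\,n\,k^{(\beta+\eta)r}$ queries suffice.*
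2. *Every randomized algorithm with ratio $\tau$ and at most $Q$ queries satisfies*
$$Q+1\ge C^{-r}\max\big\{k^{(\beta-\eta)r},\ (nk/r)^{(\alpha-\eta)r}\big\}.$$

*Proof.* We may assume $\alpha+\eta<1$ and $\beta+\eta<1$. For the first claim, take $p=\lfloor(\alpha+\eta)r\rfloor-1$ and $q=\lfloor(\beta+\eta)r\rfloor-1$, but take $p=0$ if $\tau<1-1/e$. For large $r$, the value $\rho(p/r,q/r)$ exceeds $\tau$ by at least a positive constant. Apply Theorem 1 with a sufficiently large constant $T$.

In the second claim, a term with a non-positive exponent is trivial. Otherwise use Theorem 2 with $q=\lfloor(\beta-\eta)r\rfloor$ or $p=\lfloor(\alpha-\eta)r\rfloor$, respectively. For large $r$ and a small constant $\delta$, both $\tau-D_r(q)$ and $\tau-I_r(p)/(1-\delta)$ are bounded below by positive constants. Rearranging gives the claim. □

**The exact ratio for unit costs.** Now let all costs be $1$ and let $B=r$. A simpler algorithm meets the first bound in (5.1). For $p\ge q$ we have $I_r(p)\ge1-\frac{r-p}{er}\ge D_r(q)$, so we may again replace $p$ by $\min\{p,q\}$. Put $m=r-p$. Let $L=1$ if $f$ is monotone. Otherwise fix any $\epsilon>0$ and let $L=\lceil2r/\epsilon\rceil$.

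**Algorithm 2** (unit costs)

```
1: guess a solution S with |S| ≤ p
2: repeat m times
3:     let C be the r + L items a ∉ U(S) with largest max_d Δ_{a,d}(S)
           (all remaining items, if there are fewer)
4:     guess one of the following:
           do nothing;
           add an item of C to S in one of its two best dimensions;
           add an item of C to S in any dimension (at most q − p times)
5: return the best final S
```

**Theorem 3.** *Fix $r\ge2$ and $0\le p,q\le r-2$. For monotone functions, unit costs and budget $r$, the best ratio attainable with $O(n^{p+1}k^{q+1})$ queries is exactly $\min\{I_r(p),D_r(q)\}$, and Algorithm 2 attains it. For non-monotone functions it attains this ratio minus $\epsilon$, with a hidden constant that also depends on $\epsilon$.*

*Proof.* The upper bound is (5.1). The algorithm has at most $(n+1)^p(3r+3L+1)^rk^q$ branches, each making $O(rnk)$ queries. It remains to find a branch with the claimed value. Scale $f$ so that $P=r$. Put $P'=P$ in the monotone case and $P'=(1-\epsilon)P$ otherwise.

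*The branch.* Start with $S=Y_0$. At any time, let $H$ be the pairs of $OPT$ whose items are not in $U(S)$. If no pair of $H$ has positive marginal gain, do nothing, and count this as a substitute step. Otherwise let $o=(a,d^*)\in H$ have the largest marginal gain, and take one of three steps.

- *Substitute step*, if $a\notin C$. Then $C$ contains $L$ items outside $U(OPT)$, and each has gain at least $\Delta_o(S)$ in its best dimension. By (2.1) and non-negativity, the marginal gains of these $L$ pairs at $S\cup H$ sum to at least $-f(S\cup H)\ge-f(S)-f(H)\ge-2P$. Add one whose gain at $S\cup H$ is at least $-2P/L$. For monotone $f$, that gain is non-negative.
- *Exact step*, if $a\in C$ and fewer than $q-p$ exact steps have been made. Add $o$.
- *Swap step*, otherwise. Add $a$ in the dimension given by Lemma 4 with $W=(S\cup H)\setminus\{o\}$.

Let $G$ be the total gain of the swap steps so far. The choices above maintain $f(S\cup H)\ge P'-G$. Put $R=P'-G-f(S)$. We will show that at the end

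$$P'-f(S)=G+R\le\max\Big\{\frac{r-q}2,\ m\lambda^m\Big\},\qquad\lambda=1-\frac1m.\tag{6.1}$$

Dividing by $P=r$ then gives the theorem.

Let $z$ count the substitute steps, and let $s$ be $m$ minus the number of other steps. Then $|H|\le s$, and $s-z$ steps remain. By (2.1), $R\le\sum_{o\in H}\Delta_o(S)$. So every step gains at least $R^+/s$.

*Before the first swap.* Initially $R\le m$. An exact or substitute step replaces $R$ by at most $(1-1/s)R$. By induction, $R\le s\lambda^z$. If no swap occurs, the branch ends with $s=z$ and $G=0$. Then (6.1) follows, because $z\lambda^z$ is non-decreasing on the integers $0\le z\le m$.

*From the first swap on.* Just before the first swap, $s$ equals $s_0=r-q\ge2$, and no exact step occurs later. Define

$$\pi(s,z)=\frac{z(z-1)}{s(s-1)}\ \text{ for }s\ge2,\qquad\pi(s,z)=1\ \text{ for }s\le1,\qquad\Psi=2G+R+\pi(s,z)R^+.$$

We claim that $\Psi$ never increases. A swap leaves $2G+R$ unchanged and replaces $R^+$ by at most $(1-2/s)^+R^+$. For $s\ge3$ we have $(1-2/s)\pi(s-1,z)=\pi(s,z)$, so the claim holds. For $s\le2$ the swap makes $R\le0$, so the claim holds again, and $R$ stays non-positive afterwards.

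A substitute step with $R\le0$ does not increase $\Psi$. If $R>0$, then $s\ge2$, and the claim follows from

$$1+\pi(s,z)-\Big(1-\frac1s\Big)\big(1+\pi(s,z+1)\big)=\frac{(s-z)(s-z-1)}{s^2(s-1)}\ge0.$$

At the end $s=z$, so $\pi=1$ and $\Psi\ge2(G+R)$. Let $z_0<s_0$ be the value of $z$ at the first swap. The final value of $G+R$ is then at most $\psi(z_0)$, where

$$\psi(z)=\tfrac12s_0\lambda^z\big(1+\pi(s_0,z)\big).$$

The difference $\psi(z+1)-\psi(z)$ has the sign of $z(2m-1-z)-s_0(s_0-1)$, which is non-decreasing on the integers $0\le z\le m$. Hence the maximum of $\psi$ on $\{0,\dots,s_0\}$ is at an endpoint. Since $\psi(0)=\frac{r-q}2$ and $\psi(s_0)=s_0\lambda^{s_0}\le m\lambda^m$, inequality (6.1) follows. □

## 7 Discussions

In [15], an optimal item placed in the wrong dimension appears as an obstacle to a proof. Our results measure its cost. For ratios between $\frac12$ and $1-1/e$, it accounts for the leading exponential term in the query complexity when $k$ is large. The hard instances have only $r$ items and no binding budget, and selecting among $n$ items with arbitrary costs leaves the exponent of $k$ asymptotically unchanged.

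The results concern large $k$. For a small fixed $k$, the factor depending on $r$ absorbs $k^r$, so we do not determine the best base of the exponential. Our algorithms are also not polynomial in $r$.

Two questions remain open. First, for arbitrary costs we know the best ratio only to within $O(r^{-1/2})$, and it may differ from the exact unit-cost value. Second, for ratios above $1-1/e$, we determine the best bounds of the product form $n^{x}k^{y}$, but the lower bound in Corollary 1 is a maximum of two terms. We do not know whether an algorithm can match this maximum when $n$ and $k$ grow together.
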